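# Efficient points of programs with LFS functions: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

*Summary.* A theorem of Neralić and Zlobec states that efficiency, proper efficiency and the Karush-Kuhn-Tucker condition with positive weights are equivalent at a feasible point $x^*$ of a convex program, if the objectives and certain constraints have locally flat surfaces (LFS) at $x^*$. For nonsmooth functions this is false as stated. We show, by a single separation, that it is true if the LFS property is assumed instead at a relative interior point of the set of feasible points that are no worse than $x^*$. In particular, the efficient and properly efficient sets coincide if the original hypothesis holds at every efficient point. The original one-point statement follows when the subgradients of each function concerned generate a closed cone. Every LFS function without this property yields a counterexample.

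*Keywords:* multi-objective program, efficient point, properly efficient point, LFS function, relative interior

*AMS classification:* 90C29, 90C25

## 1. Introduction

Every efficient point of a linear multi-objective program is properly efficient [6]. This was extended in [12] to differentiable convex functions with "locally flat surfaces" (LFS functions). Nonsmooth LFS functions were defined in [11], and the corresponding equivalence, which also admits some non-LFS constraints, is the main result of Neralić and Zlobec [9, Theorem 4.4].

The proof in [9] combines the Charnes-Cooper scalarization, an optimality criterion from [11], the dualization of an intersection of cones, and the sum rule for subdifferentials. Related results use constraint qualifications. Maeda [8] obtains positive weights for differentiable programs. The closest later work known to us is by Kesarwani and Dutta [7, Theorem 2.5 and Remark 2.6]. They use the same scalarization and an Abadie-type condition, and obtain exact multipliers for smooth convex functions but only a condition with a closure for nonsmooth ones. For weakly efficient points, Goberna and Kanzi [5, Theorem 2] remove such a closure by assuming that a cone of subgradients is closed.

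The statement printed in [9] cannot be proved, because it fails in two variables (Example 3.1). We correct it by changing only the point at which the LFS property is required, and this change also shortens the proof. At the new point the non-LFS constraints are inactive, and every direction that keeps us feasible and no worse can be reversed. One separation then gives all the multipliers. No scalarization, single-objective optimality criterion, sum rule, Farkas lemma or closedness of a sum of cones is needed.

The ingredients are familiar from single-objective programming. Constraints that vanish on a whole feasible set are central to [1] and to the facial reduction of [2]. Subgradients common to the points of a solution set appear in [3]. The step from positive weights to proper efficiency is due to Geoffrion [4].

Section 2 contains the one lemma used in the main proof, which is given in Section 3. In Section 4 we determine exactly which LFS functions can be allowed in the original one-point statement.

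## 2. LFS functions

All functions are convex and finite on $\mathbb R^n$, hence continuous. We use three textbook facts from [10].

**(A)** The subdifferential $\partial f(z)$ is nonempty, compact and convex, and $f'(z;d)=\max\{h^Td: h\in\partial f(z)\}$ (Theorem 23.4).

**(B)** The relative interior $\operatorname{ri}S$ of a nonempty convex set $S$ is nonempty and dense in $S$. A convex function that attains its maximum over $S$ at a point of $\operatorname{ri}S$ is constant on $S$ (Theorems 6.2, 6.3 and 32.1).

**(C)** If a nonempty convex set $M\subset\mathbb R^n$, closed or not, does not contain $0$, then there is a vector $d$ such that $v^Td\le0$ for all $v\in M$ and $v^Td<0$ for some $v\in M$ (Theorems 11.1 and 11.3).

Let $D_f^{\le}(z)$ be the set of directions $d$ such that $f(z+td)\le f(z)$ for all small $t>0$. Define $D_f^{<}(z)$ and $D_f^{=}(z)$ in the same way, with $<$ and $=$. By convexity,
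$$D_f^{<}(z)=\{d: f'(z;d)<0\}\subset D_f^{\le}(z)\subset\{d: f'(z;d)\le0\}.$$

**2.1. Definition** ([9, 11]). A function $f$ is *LFS at* $z$ in either of two cases:

(a) $D_f^{<}(z)\ne\emptyset$ and $D_f^{\le}(z)$ is polyhedral;

(b) $D_f^{<}(z)=\emptyset$, and $D_f^{=}(z)$ is polyhedral and equal to $\{d: f'(z;d)=0\}$.

The two cases can be merged.

**2.2. Lemma.** *A function $f$ is LFS at $z$ if, and only if, $D_f^{\le}(z)$ is polyhedral and contains every $d$ with $f'(z;d)\le0$.*

*Proof.* If $D_f^{<}(z)=\emptyset$, then $z$ minimizes $f$. Hence $D_f^{\le}(z)=D_f^{=}(z)$ and $f'(z;\cdot)\ge0$, and the condition restates (b).

Otherwise take $e\in D_f^{<}(z)$. The condition clearly implies (a). Conversely, assume (a) and let $f'(z;d)\le0$. For $\varepsilon>0$ we have $f'(z;d+\varepsilon e)<0$ by (A), so $d+\varepsilon e\in D_f^{\le}(z)$. This cone is closed, so it contains $d$. □

## 3. Efficient and properly efficient points

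Consider the convex program
$$\text{(MP)}\qquad \operatorname{Min}\{\Phi^k(x): k\in Q\}\quad\text{s.t. } f^i(x)\le0,\ i\in P,$$
where $P$ and $Q\ne\emptyset$ are finite. Let $F$ be its feasible set, fix $x^*\in F$, and put
$$\Delta_k(x)=\Phi^k(x)-\Phi^k(x^*),\qquad F_*=\{x\in F:\Delta_k(x)\le0,\ k\in Q\},$$
$$P(x^*)=\{i\in P: f^i(x^*)=0\},\qquad P^{=}=\{i\in P: f^i=0\text{ on }F_*\}.$$
The set $F_*$ is convex and contains $x^*$, so $P^=\subset P(x^*)$. We compare three statements.

**(i)** The point $x^*$ is *efficient*: no $\Delta_k$ takes a negative value on $F_*$. Equivalently, all objectives are constant on $F_*$.

**(ii)** The point $x^*$ is *properly efficient*: it is efficient, and there is $\beta>0$ such that, whenever $x\in F$ and $\Delta_k(x)<0$, some $s\in Q$ satisfies $\Delta_s(x)>0$ and $-\Delta_k(x)\le\beta\Delta_s(x)$.

**(iii)** There are numbers $w_k>0$, $\lambda_i\ge0$ and subgradients $h^k\in\partial\Phi^k(x^*)$, $h^i\in\partial f^i(x^*)$ such that
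$$\sum_{k\in Q}w_kh^k+\sum_{i\in P(x^*)}\lambda_ih^i=0.$$

For a point $z$, consider the hypothesis
$$H(z):\qquad\text{the functions }\Phi^k,\ k\in Q,\text{ and }f^i,\ i\in P^=,\text{ are LFS at }z.$$

In [9, Theorem 4.4] the equivalence of (i)–(iii) is claimed when the objectives are LFS at $x^*$ and a set $R_*^=$ is empty. That set consists of the indices $i\in P^=$ for which $f^i$ is not LFS at $x^*$. The hypothesis of [9] is therefore exactly $H(x^*)$. It is not sufficient.

**3.1. Example.** On $\mathbb R^2$ consider the unconstrained program with
$$\Phi^1(x)=\sqrt{x_1^2+x_2^2}-x_1,\qquad \Phi^2(x)=-x_2,$$
and let $x^*=0$. The function $\Phi^1$ is convex, nonnegative and positively homogeneous. Thus it has no direction of decrease at $0$, and
$$D^{=}_{\Phi^1}(0)=\{d:(\Phi^1)'(0;d)=0\}=\{d: d_1\ge0,\ d_2=0\}.$$
This ray is polyhedral, so $\Phi^1$ is LFS at $0$, as is the linear function $\Phi^2$. The set $F_*$ is the same ray, and both objectives vanish on it. Hence $0$ is efficient. But at $x=(1,t)$, $t>0$, we have
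$$\frac{-\Delta_2(x)}{\Delta_1(x)}=\frac{t}{\sqrt{1+t^2}-1}\ge\frac2t .$$
So $0$ is not properly efficient, contrary to Theorem 4.4 and Corollary 4.6 of [9].

Functions like $\Phi^1$ are well known in the study of constraint qualifications; compare [5, Example 3]. Note that $\Phi^1$ is LFS at the endpoint of $F_*$ but nowhere else on $F_*$. This suggests the correction.

**3.2. Theorem.** *Let $x^*$ be a feasible point of the convex program* (MP). *If $H(z)$ holds for some $z\in\operatorname{ri}F_*$, then* (i), (ii) *and* (iii) *are equivalent. The implications* (iii)⇒(ii)⇒(i) *hold without this hypothesis.*

*Proof.* (i)⇒(iii). List the objectives and the constraints $f^i$, $i\in P^=$, as $g_1,\dots,g_m$. By (i), each $g_r$ is constant on $F_*$. We apply (B) twice. First, a constraint that vanishes at $z$ vanishes on $F_*$, so
$$f^i(z)<0,\qquad i\in P\setminus P^=. \tag{3.1}$$
Second, if $h\in\partial g_r(z)$, then $h^T(x-z)\le g_r(x)-g_r(z)=0$ on $F_*$, with equality at $x=z$. Hence
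$$h^T(x-z)=0\qquad\text{for all }x\in F_*,\ h\in\partial g_r(z),\ r=1,\dots,m. \tag{3.2}$$

We claim that $0$ belongs to the convex set
$$M=\Big\{\sum_{r=1}^m\mu_rh_r:\ \mu_r>0,\ h_r\in\partial g_r(z)\Big\}.$$
If not, take $d$ from (C). Letting all coefficients but one tend to zero, we get $h^Td\le0$ for every $r$ and every $h\in\partial g_r(z)$. That is, $g_r'(z;d)\le0$ for every $r$. By Lemma 2.2 and (3.1), $z+td\in F_*$ for small $t>0$. Now (3.2) gives $v^Td=0$ for all $v\in M$, contrary to the choice of $d$.

Thus $0\in M$. Every $h\in\partial g_r(z)$ is also a subgradient at $x^*$, because (3.2) gives, for all $y$,
$$g_r(y)\ge g_r(z)+h^T(y-z)=g_r(x^*)+h^T(y-x^*).$$
This proves (iii), with $\lambda_i=0$ for $i\notin P^=$.

(iii)⇒(ii). We follow [4]. For $x\in F$, the subgradient inequalities give
$$\sum_{k\in Q}w_k\Delta_k(x)\ \ge\ \sum_{k\in Q}w_k\Delta_k(x)+\sum_{i\in P(x^*)}\lambda_if^i(x)\ \ge\ \Big(\sum_{k\in Q}w_kh^k+\sum_{i\in P(x^*)}\lambda_ih^i\Big)^T(x-x^*)=0.$$
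Suppose that $\Delta_k(x)<0$, and let $\Delta_s(x)$ be the largest of the numbers $\Delta_l(x)$. Then $\Delta_s(x)>0$, so $x\notin F_*$, and
$$-w_k\Delta_k(x)\le\sum_{l\ne k}w_l\Delta_l(x)\le\Delta_s(x)\sum_{l\in Q}w_l .$$
Hence (ii) holds with $\beta=\sum_lw_l/\min_lw_l$.

Finally, (ii)⇒(i) is part of the definition. □

The equality of the two solution sets, which is the stated aim of [9], now follows with no change in the hypothesis.

**3.3. Corollary.** *Suppose that, at every efficient point of the convex program* (MP), *the objectives are LFS and $R_*^==\emptyset$. Then* (i)–(iii) *are equivalent at every feasible point, and the efficient and properly efficient sets coincide. This applies, in particular, if all functions are LFS at every feasible point.*

*Proof.* Only (i)⇒(iii) needs proof. Let $x^*$ be efficient and let $z\in\operatorname{ri}F_*$. The objectives take the same values at $z$ and $x^*$. So $z$ is efficient and determines the same sets $F_*$ and $P^=$. The assumption at $z$ is then $H(z)$, and Theorem 3.2 applies. □

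**3.4. Example.** Let $f$ be a maximum of finitely many affine functions. For all $z$ and $d$ we have $f(z+td)=f(z)+tf'(z;d)$ for small $t>0$, and $f'(z;\cdot)$ is a maximum of finitely many linear functions. By Lemma 2.2, $f$ is LFS everywhere. Corollary 3.3 therefore covers simultaneous $l_1$ and $l_\infty$ approximation under linear constraints, including the discretized highway model of [9, Section 6].

## 4. The LFS property at a single point

We return to the hypothesis $H(x^*)$. By Theorem 3.2 it suffices when $x^*\in\operatorname{ri}F_*$. To treat an arbitrary $x^*$, consider the convex cone
$$C_f(x^*)=\{\lambda h:\lambda\ge0,\ h\in\partial f(x^*)\}.$$
If $f$ is LFS at $x^*$, then Lemma 2.2 and (A) give
$$D_f^{\le}(x^*)=\{d: h^Td\le0\text{ for all }h\in C_f(x^*)\}.$$
The bipolar of a convex cone is its closure [10, Section 14], so
$$\{a: a^Td\le0\text{ for all }d\in D_f^{\le}(x^*)\}=\operatorname{cl}C_f(x^*). \tag{4.1}$$
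The error in [9] is the omission of this closure. It is implicit in the proof of Theorem 4.4 there, and explicit in the proof of Theorem 5.1.

The cone $C_f(x^*)$ is closed in each of the following cases:

- The point $x^*$ does not minimize $f$. Then $\partial f(x^*)$ is compact and does not contain $0$; see [10, Corollary 9.6.1].
- The set $\partial f(x^*)$ is a polytope. This includes all differentiable functions and the functions of Example 3.4.
- The function $f$ is the distance to a closed convex set containing $x^*$. Then $C_f(x^*)$ is the normal cone of that set at $x^*$.

These cases include all the classes of LFS functions listed in [9, Section 2]. When the cone is closed, the LFS property spreads along the level surface.

**4.1. Lemma.** *If $f$ is LFS at $x^*$ and $C_f(x^*)$ is closed, then $f$ is LFS at every point $z$ sufficiently close to $x^*$ with $f(z)=f(x^*)$.*

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Write
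$$D=D_f^{\le}(0)=\{d: a_j^Td\le0,\ j\in J\},$$
where $J$ is finite, possibly empty, and $a_j\ne0$. By (4.1) and closedness, we can rescale so that $a_j\in\partial f(0)$. Then $f(x)\le0$ implies $x\in D$.

Conversely, the bounded polyhedron $D\cap[-1,1]^n$ is the convex hull of its finitely many vertices $v$. For a common $\varepsilon>0$ they satisfy $f(\varepsilon v)\le0$, so $f\le0$ on $D\cap[-\varepsilon,\varepsilon]^n$. Thus $\{x: f(x)\le0\}$ and $D$ agree in this cube.

If $z$ is interior to the cube and $f(z)=0$, it follows that
$$D_f^{\le}(z)=\{d: a_j^Td\le0\text{ for all }j\text{ with }a_j^Tz=0\}.$$
This cone is polyhedral. Each $a_j$ occurring in it is a subgradient at $z$, since $f(y)\ge a_j^Ty=f(z)+a_j^T(y-z)$. So the cone contains every $d$ with $f'(z;d)\le0$, and Lemma 2.2 applies. □

**4.2. Theorem.** *Let $x^*$ be a feasible point of the convex program* (MP) *at which the objectives are LFS and $R_*^==\emptyset$. If the cones $C_{\Phi^k}(x^*)$, $k\in Q$, and $C_{f^i}(x^*)$, $i\in P^=$, are closed, then* (i), (ii) *and* (iii) *are equivalent.*

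*Proof.* Again only (i)⇒(iii) needs proof. If $x^*$ is efficient, the functions named are constant on $F_*$. By (B) and Lemma 4.1, they are all LFS at some $z\in\operatorname{ri}F_*$ close to $x^*$. Apply Theorem 3.2. □

No further LFS function can be admitted, either as an objective or as a constraint.

**4.3. Theorem.** *Let $f$ be LFS at $x^*$, normalized by $f(x^*)=0$, and suppose that $c\in\operatorname{cl}C_f(x^*)\setminus C_f(x^*)$. Then all functions in the following programs are LFS at $x^*$, but:*

(a) *for the unconstrained program $\operatorname{Min}\{f(x),-c^Tx\}$, statement* (i) *holds and* (ii) *fails;*

(b) *for the program $\operatorname{Min}\{-c^Tx,\,0\}$ s.t. $f(x)\le0$, statement* (ii) *holds and* (iii) *fails.*

*Proof.* Linear functions are LFS by Example 3.4. Since $C_f(x^*)$ is not closed, $x^*$ minimizes $f$, so $f\ge0$. If $f(x)\le0$, then $h^T(x-x^*)\le0$ for all $h\in C_f(x^*)$, and hence $c^T(x-x^*)\le0$. Such a point improves none of the objectives. This gives (i) in (a) and (ii) in (b).

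Suppose that (ii) holds in (a). Then $c^T(x-x^*)\le\beta f(x)$ whenever the left side is positive. Since $f\ge0$, this inequality holds for all $x$. Thus $c/\beta\in\partial f(x^*)$, contrary to $c\notin C_f(x^*)$.

If (iii) holds in (b), then $w_1c=\lambda h$ with $w_1>0$, $\lambda\ge0$ and $h\in\partial f(x^*)$. This gives the same contradiction. □

Consider the classes of functions that are LFS at $x^*$, include the linear functions, and make (i)–(iii) equivalent for every program formed from their members and feasible at $x^*$. By Theorems 4.2 and 4.3 there is a largest such class, namely the LFS functions with $C_f(x^*)$ closed.
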